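\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,framed,enumitem,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Omc}{\ensuremath{\mathcal{O}}\xspace}
\newcommand{\Imc}{\ensuremath{\mathcal{I}}\xspace}
\newcommand{\Dmc}{\ensuremath{\mathcal{D}}\xspace}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}\xspace}
\newcommand{\EL}{\ensuremath{\mathcal{EL}_\bot}\xspace}
\newcommand{\Dlin}{\ensuremath{\mathcal{D}_{\Q,\mathit{lin}}}\xspace}
\newcommand{\Ddiff}{\ensuremath{\mathcal{D}_{\Q,\mathit{diff}}}\xspace}
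\newcommand{\Dineq}{\ensuremath{\mathcal{D}_{\Q,\mathit{ineq}}}\xspace}
\newcommand{\PTime}{\textup{\textsc{P}}\xspace}
\newcommand{\Ack}{\textup{\textsc{Ackermann}}\xspace}
\newcommand{\SLP}{\ensuremath{\mathrm{EquSLP}}\xspace}
\newcommand{\PSLP}{\ensuremath{\mathrm{P}^{\mathrm{EquSLP}}}\xspace}
\newcommand{\ex}[1]{\mathsf{#1}}
\newcommand{\sol}[1]{\llbracket #1\rrbracket}
\newcommand{\Suc}{\mathrm{Suc}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Gb}{\overline{G}}

\title{Combining Role Paths and Rational Linear Equations in Description Logics: Decidability under a Polarity Restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ontologies written in Description Logic (DL) refer to numbers through concrete domains. When general concept inclusions are allowed, arithmetic is usually confined to the values of a single individual, because addition along role paths makes reasoning undecidable. We show that, for linear equations over the rationals, a restriction on polarity can replace this ban. We call an ontology \emph{safe} if equations over features that are linked across roles occur only positively. Every ontology without role paths is safe.
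For \ALC, subsumption w.r.t.\ safe ontologies is decidable and \Ack-complete, even if the two concepts contain arbitrary linear inequalities.
For \EL, subsumption between concept names w.r.t.\ safe ontologies is in \PTime with classical role paths. If several values of the same successor can be constrained together, it is complete for polynomial time with an oracle for arithmetic circuit identity testing, and hence in BPP.
We also determine limits of the approach. A semilinear predicate can be added to safe \ALC ontologies without losing decidability iff it is a finite union of affine subspaces, and one equation that violates safety suffices to make \EL undecidable.
\end{abstract}

\section{Introduction}

Description Logics (DLs)~\cite{BHLS17} are the formal basis of many ontology languages. To describe measurements or dosages, a DL is combined with a concrete domain (CD)~\cite{BH91}, which supplies values and predicates over them. Individuals receive their values through \emph{features}, and \emph{role paths} relate the values of different individuals. Suppose, for example, that half of a drug is eliminated between two visits of a patient, and that a new dose is given each time. The general concept inclusion (GCI)
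\[
\ex{Visit}\sqsubseteq\exists\,\ex{level},\ \ex{dose},\ \ex{next}\,\ex{level}.\,[\tfrac12x+y=z]
\]
says how the drug level at the next visit depends on the current level and dose.

Axioms of this kind are a notorious source of undecidability. With GCIs and role paths, \ALC is undecidable as soon as the CD offers addition, or merely the predicate $x+1=y$~\cite{Lutz04,BR20}. Even the lightweight DL $\mathcal{EL}$ is undecidable with affine maps of the plane~\cite{BR22}. Research has therefore taken two separate routes. The first keeps role paths and gives up addition. It covers $\omega$-admissible CDs such as $(\Q,<)$~\cite{LM07,BR22,BDK24}, the ordered integers~\cite{CT16,LOS20}, and recent generalizations~\cite{DG26}. The second gives up role paths, and has led to tractable extensions of \EL with numbers~\cite{BBL05,MKH11,BR22,Kriegel25}. Alrabbaa et al.~\cite{ABBKK23} follow the second route. They develop reasoning and proof generation for \EL and \ALC with the CD \Dlin of rational linear equations and the CD \Ddiff of differences and lower bounds. The GCI above is out of reach on both routes.

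The examples in~\cite{ABBKK23} use equations for two purposes. On the right-hand side of a GCI, an equation \emph{asserts} a law, such as the definition of the pulse pressure. On the left-hand side, it \emph{tests} a value, for instance to raise an alert. The present paper shows that role paths and linear equations can be combined if these two uses are kept apart. An ontology is \emph{safe} if it does not test any feature that is linked, directly or through other constraints, to a feature of another individual. This is a simple syntactic condition. It permits cyclic GCIs and disjunction, and it holds for all ontologies without role paths.

Our main result is that subsumption w.r.t.\ safe $\ALC(\Dlin)$ ontologies is decidable and \Ack-complete. To our knowledge, this is the first decidability result for a DL with cyclic GCIs and addition along role paths. For \EL, subsumption between concept names w.r.t.\ safe ontologies is decidable in randomized polynomial time, and derandomizing it is equivalent to derandomizing polynomial identity testing. It is in \PTime if each existential restriction passes at most one value to its successor (\emph{width}~$\le1$), which covers classical role paths. For width~$\le 1$ and ontologies without any tests, we can even allow all linear inequalities (the CD \Dineq), and thus use both CDs of~\cite{ABBKK23} together. Table~\ref{tab:results} summarizes these results. We also characterize the semilinear predicates that can be added to safe $\ALC(\Dlin)$ ontologies without losing decidability.

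\begin{table}[tb]
\centering
\caption{Subsumption between concept names w.r.t.\ ontologies with role paths. All lower bounds hold for test-free ontologies. If one test on a linked feature is allowed, all six cases are undecidable.}
\label{tab:results}
\smallskip
\begin{tabular}{lll}
\toprule
 & \Dlin, safe & \Dineq, test-free\\
\midrule
\EL, width $\le1$ & in \PTime (Thm.~\ref{thm:el-upper}) & in \PTime (Thm.~\ref{thm:ineq})\\
\EL & \PSLP-complete (Thm.~\ref{thm:el-complete}) & undecidable (Thm.~\ref{thm:undec})\\
\ALC & \Ack-complete (Thm.~\ref{thm:alc}) & undecidable (Thm.~\ref{thm:undec})\\
\bottomrule
\end{tabular}
\end{table}

Polarity restrictions for unary numerical constraints without role paths were studied by Magka et al.~\cite{MKH11}. Our methods are closer to program analysis. Propagating affine subspaces goes back to Karr~\cite{Karr76}. M\"uller-Olm and Seidl showed that equality guards make such analyses undecidable~\cite{MOS04a}, whereas disequality guards can be handled with a chain condition~\cite{MOS04b}. Benedikt et al.~\cite{BDSW17} used chains of varieties and counter machines with resets to prove \Ack-completeness of zeroness for polynomial automata. We borrow these ideas. In an ontology, however, the values of a successor need not be functions of the current values, so the sets we propagate must also be closed under projection. This fails for varieties, since $xy=1$ projects to $x\neq0$, but it holds for finite unions of affine subspaces. All proofs are given in the appendix.

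\section{Description Logics with Role Paths}\label{sec:prelim}

We introduce the CDs and DLs that we need, and then define safe ontologies. As in~\cite{BR22,ABBKK23}, the names $\EL[\Dmc]$ and $\ALC[\Dmc]$ refer to logics without role paths. We write round brackets when role paths are present.

\subsection{Concrete Domains}

Our CDs have the domain $\Q$, and numbers are written in binary. Each of them contains the unary predicate $\top$, which is always true, and the nullary predicate $\bot$, which is false. The further predicates of \Dlin are the linear equations $\sum_ia_ix_i=q$ with rational coefficients. Those of \Ddiff are $x=q$, $x>q$ and $x+q=y$. The CD \Dineq has all linear equations and all strict and non-strict linear inequalities, and so includes the other two. A \emph{constraint} $\alpha$ is a predicate applied to variables, and $\sol\alpha$ is its set of solutions.

A \emph{flat} is a non-empty affine subspace of some $\Q^k$. Since $\Q$ is infinite, \Dlin is \emph{convex}~\cite{BR22}: a flat that is contained in a finite union of flats is contained in one of them.

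\subsection{Description Logics}

We use concept names $A,B,E$, role names $r,s$ and features $x,y,z$. A \emph{path} is a word $u=r_1\dots r_jx$ with $j\ge0$. The \emph{$\ALC(\Dmc)$ concepts} are given by
\[
C,D::=\top\mid\bot\mid A\mid\neg C\mid C\sqcap D\mid\exists r[\Phi].C\mid\exists u_1,\dots,u_k.P\mid\forall u_1,\dots,u_k.P,
\]
where $P$ is a $k$-ary predicate of \Dmc and $\Phi$ is a finite set of constraints over features $x$ and primed copies $x'$ of features. The last two constructors are called \emph{path restrictions}. We write $\exists r.C$ for $\exists r[\emptyset].C$ and $[P(x_1,\dots,x_k)]$ for $\exists x_1,\dots,x_k.P$. The abbreviations $C\sqcup D$ and $\forall r.C$ have their usual meaning. A non-empty $\Phi$ lets us refer to several values of the same successor, much like the path constraints in~\cite{CT16,LOS20}. If all sets $\Phi$ are empty, we speak of \emph{classical role paths}.

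An interpretation \Imc treats concept names, role names and Boolean operators as usual~\cite{BHLS17}, and maps each feature $x$ to a partial function $x^\Imc\colon\Delta^\Imc\to\Q$. For $u=r_1\dots r_jx$, let $u^\Imc(d)$ be the set of $x$-values of the elements reachable from $d$ along $r_1\dots r_j$. Then $d$ belongs to $\exists u_1,\dots,u_k.P$ (to $\forall u_1,\dots,u_k.P$) if some tuple (every tuple) in $u_1^\Imc(d)\times\dots\times u_k^\Imc(d)$ satisfies $P$. It belongs to $\exists r[\Phi].C$ if it has an $r$-successor $e\in C^\Imc$ such that all values mentioned in $\Phi$ are defined and satisfy $\Phi$, where $x$ is read at $d$ and $x'$ at $e$.

An \emph{$\ALC(\Dmc)$ ontology} \Omc is a finite set of GCIs $C\sqsubseteq D$ and of declarations that a role is functional. Models, satisfiability and subsumption ($\Omc\models C\sqsubseteq D$) are defined in the standard way. An \emph{$\EL(\Dmc)$ ontology} contains no $\neg$, no $\forall$ and no functionality declarations, and its left-hand sides are $\EL[\Dmc]$ concepts, i.e., they are built from $\top,\bot,A,[\alpha],\sqcap$ and $\exists r.C$. Its \emph{width} is the largest number of different primed features in one of its sets $\Phi$.

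The \emph{depth} of a concept is the nesting depth of roles in it, counting the roles in paths. A \emph{$b$-tree} is an interpretation whose domain is a prefix-closed subset of $\{1,\dots,b\}^*$, in which each node other than the root is an $r$-successor of its parent for exactly one $r$, and which has no other role edges.

\begin{lemma}\label{lem:tree}
Let $C$ be satisfiable w.r.t.\ \Omc, and let $n$ be their total size. Then \Omc has a model that is an $n^2$-tree and whose root belongs to $C$.
\end{lemma}

\subsection{Safe Ontologies}

An \emph{atom} of \Omc is an occurrence of a path restriction, or of a constraint in some $\Phi$. It is \emph{local} if it is a path restriction without role names, such as $[\alpha]$. It is \emph{negative} if it lies under an odd number of negations, where the left-hand side of a GCI counts as one negation, and \emph{positive} otherwise.

\begin{definition}\label{def:safe}
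A \emph{test} is a negative atom whose predicate is neither $\top$ nor $\bot$. The \emph{linked} features of \Omc form the least set that contains the features of all non-local atoms and that, with one feature of an atom, contains all features of this atom. The ontology \Omc is \emph{safe} if no test contains a linked feature, and \emph{test-free} if it has no tests.
\end{definition}

\begin{example}\label{ex:drug}
The following GCIs describe a therapy with a constant dose in which only two drug levels occur:
\begin{align*}
\ex{Visit}&\sqsubseteq[\ex{level}=8]\sqcup[\ex{level}=10],\\
\ex{Visit}&\sqsubseteq\exists\ex{next}[\ex{level}'=\tfrac12\ex{level}+\ex{dose},\ \ex{dose}'=\ex{dose}].\ex{Visit}.
\end{align*}
This ontology is safe. It stays safe if we add $[\ex{sys}-\ex{dia}=25]\sqsubseteq\ex{Alert}$, since $\ex{sys}$ and $\ex{dia}$ are not linked. We may also add $\ex{Visit}\sqcap\neg[\ex{dose}=4]\sqsubseteq\ex{Alert}$, whose atom is positive. A safe ontology can thus react to the \emph{violation} of an equation over linked features. Adding $[\ex{dose}=5]\sqsubseteq\ex{Alert}$ would destroy safety.\qed
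\end{example}

\section{Reasoning in $\EL(\Dmc)$}\label{sec:el}

We first extend the completion method for $\EL[\Dmc]$~\cite{BBL05,ABBKK23} by a rule that moves equations from a successor to its predecessor. Then we determine the complexity of reasoning, and finally we turn to inequalities.

\subsection{Completion for \Dlin}

An $\EL(\Dmc)$ ontology is \emph{normal} if its GCIs have the forms
\[
B_1\sqcap\dots\sqcap B_k\sqcap[\alpha]\sqsubseteq E,\qquad
\exists r.B\sqsubseteq E,\qquad
B\sqsubseteq[\alpha],\qquad
B\sqsubseteq\exists r[\Phi].E.
\]
In the first form, $k\ge0$ and $[\alpha]$ may be missing. We express $\bot$ by $[0=1]$. For normal ontologies, we consider only interpretations in which all features are total.

\begin{lemma}\label{lem:normal}
Let $\Dmc\in\{\Dlin,\Dineq\}$. Subsumptions $A\sqsubseteq B$ and $A\sqsubseteq[\beta]$ w.r.t.\ an $\EL(\Dmc)$ ontology reduce in polynomial time to subsumptions of these forms w.r.t.\ a normal ontology. The reduction preserves each of the properties of being safe, being test-free, and having width $\le1$.
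\end{lemma}

Let \Omc be a normal $\EL(\Dlin)$ ontology with $f\ge1$ features. For each concept name $A$, we maintain a set $S(A)$ of concept names, initially $\{A\}$, and a set $V(A)\subseteq\Q^f$ of possible value vectors, initially $\Q^f$. There is an \emph{edge} $A\xrightarrow{r,\Phi}A'$ if \Omc contains $B\sqsubseteq\exists r[\Phi].A'$ for some $B\in S(A)$. For such an edge and $v\in\Q^f$, the vectors available to the successor are
\[
\Suc(v):=\{w\in V(A')\mid (v,w)\text{ satisfies }\Phi\}.
\]
We apply the rules in Fig.~\ref{fig:rules} until nothing changes. Each $V(A)$ is always empty or a flat, and so shrinks at most $f+1$ times. The rules are monotone, so the result does not depend on their order.

\begin{figure}[tb]
\begin{framed}
\begin{description}[itemsep=2pt]
\item[R1] If $B_1\sqcap\dots\sqcap B_k\sqcap[\alpha]\sqsubseteq E\in\Omc$, all $B_i$ are in $S(A)$, and $V(A)\subseteq\sol\alpha$ (or $[\alpha]$ is missing), then add $E$ to $S(A)$.
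\item[R2] If $A\xrightarrow{r,\Phi}A'$, $B\in S(A')$ and $\exists r.B\sqsubseteq E\in\Omc$, then add $E$ to $S(A)$.
\item[R3] If $B\in S(A)$ and $B\sqsubseteq[\alpha]\in\Omc$, then replace $V(A)$ by $V(A)\cap\sol\alpha$.
\item[R4] If $A\xrightarrow{r,\Phi}A'$, then replace $V(A)$ by $\{v\in V(A)\mid\Suc(v)\neq\emptyset\}$.
\end{description}
\end{framed}
\caption{Completion rules for $\EL(\Dlin)$}\label{fig:rules}
\end{figure}

The rules are sound for every ontology. They can miss consequences when the values of a predecessor force a test to succeed. After completion, call $\alpha$ \emph{pending at} $A$ if \Omc contains a GCI $B_1\sqcap\dots\sqcap B_k\sqcap[\alpha]\sqsubseteq E$ with all $B_i\in S(A)$ and $E\notin S(A)$. We say that \Omc is \emph{shielded} if $\Suc(v)\not\subseteq\sol\alpha$ for every edge $A\xrightarrow{r,\Phi}A'$, every $v\in V(A)$ and every $\alpha$ pending at $A'$.

\begin{lemma}\label{lem:completion}
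Every safe normal $\EL(\Dlin)$ ontology is shielded. If \Omc is shielded, then after completion
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Omc\models A\sqsubseteq B$ iff $B\in S(A)$ or $V(A)=\emptyset$, and
\item $\Omc\models A\sqsubseteq[\beta]$ iff $V(A)\subseteq\sol\beta$, for each equation $\beta$.
\end{enumerate}
\end{lemma}

\begin{example}
Shielded ontologies may also test linked values that are computed bottom-up. Consider
\[
\ex{Meal}\sqsubseteq\exists\ex{main}[x=\ex{kcal}'].\ex{Pasta}\sqcap\exists\ex{side}[y=\ex{kcal}'].\ex{Salad}\sqcap[\ex{kcal}=x+y]
\]
together with $\ex{Pasta}\sqsubseteq[\ex{kcal}=400]$, $\ex{Salad}\sqsubseteq[\ex{kcal}=100]$ and $[\ex{kcal}=500]\sqsubseteq\ex{Standard}$. This ontology is not safe. Its normal form is shielded, because $\Suc(v)=V(A')$ for each edge and each $v\in V(A)$. The rules derive $\ex{Meal}\sqsubseteq\ex{Standard}$.\qed
\end{example}

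\subsection{The Complexity of Completion}

Each rule application amounts to Gaussian elimination, so a run consists of polynomially many arithmetic operations. The numbers can nevertheless become huge. The GCIs $A_0\sqsubseteq[y=2x]$ and
\[
A_{i+1}\sqsubseteq\exists r[x'=x,\,y'=z].A_i\sqcap\exists r[x'=z,\,y'=y].A_i\qquad(0\le i<k)
\]
entail $A_k\sqsubseteq[y=2^{2^k}x]$. We therefore store numbers as arithmetic circuits. The problem \SLP asks whether a circuit over the constant $1$ and the operations $+,-,\times$ evaluates to $0$. It is in coRP~\cite{Schoenhage79}, and it is polynomial-time equivalent to identity testing for integer polynomials given by circuits~\cite{ABKM09}.

\begin{theorem}\label{thm:el-upper}
In polynomial time with an oracle for \SLP, one can decide whether a normal $\EL(\Dlin)$ ontology is shielded and, if it is, decide subsumptions $A\sqsubseteq B$ and $A\sqsubseteq[\beta]$ for equations $\beta$. For ontologies of width $\le1$, no oracle is needed.
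\end{theorem}

From width $2$ on, the oracle cannot be avoided by any algorithm. Besides multiplying slopes, an ontology can add them and compare them with $0$, in the manner of von Staudt's geometric constructions of arithmetic.

\begin{theorem}\label{thm:el-complete}
Subsumption between concept names w.r.t.\ safe $\EL(\Dlin)$ ontologies is \PSLP-complete under polynomial-time many-one reductions. Hardness holds for test-free ontologies of width $2$ with one role and three features.
\end{theorem}

The problem is thus in BPP, and it is in \PTime iff \SLP is. By a theorem of Kabanets and Impagliazzo~\cite{KI04}, membership in \PTime would imply that \textsc{NExpTime} has no polynomial-size Boolean circuits or that the permanent has no polynomial-size arithmetic circuits.

\subsection{Reasoning with Inequalities}

The union of \Dlin and \Ddiff is not convex~\cite[Example~2]{ABBKK23}, but convexity is not needed when there are no tests. The difficulty with inequalities is rather that \textbf{R4} can tighten a bound forever. For width $\le1$, however, a successor communicates only an interval to its predecessor. The limit of these intervals can be found by linear programming, an idea that we take from Gawlitza and Seidl~\cite{GS07}. A second phase then deals with strict inequalities.

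\begin{theorem}\label{thm:ineq}
Satisfiability of and subsumption between concept names w.r.t.\ test-free $\EL(\Dineq)$ ontologies of width $\le1$ are in \PTime.
\end{theorem}

For such ontologies, we can also check the alert condition $[\ex{pp}>50]\sqcup[\ex{hr}>\ex{maxHR}]$, which had to be excluded in~\cite[Example~3]{ABBKK23}. If the three features are known to be defined for $A$, then $A$ implies this condition iff $A\sqcap[\ex{pp}\le50]\sqcap[\ex{hr}\le\ex{maxHR}]$ is unsatisfiable.

\section{Reasoning in $\ALC(\Dlin)$}\label{sec:alc}

With disjunction, the possible values of an element form a union of flats, and dimension alone no longer bounds the number of steps. We use a variant of type elimination~\cite{Pratt79} that works on infinite sets of types, and derive its termination from the convexity of \Dlin.

In this section, \Omc is a safe $\ALC(\Dlin)$ ontology. We also allow it to contain inequalities, provided that their features are not linked. The concepts $C$ and $D$ are arbitrary $\ALC(\Dineq)$ concepts. Let $n$ be the size of the input, let $b:=n^2$, and let $m$ with $1\le m\le n$ bound the depth of all its concepts.

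\subsection{An Elimination Procedure}

The \emph{$h$-window} of a node of a $b$-tree describes the subtree below this node down to depth $h$. It consists of a \emph{shape} and of the vector of all defined values of linked features in this part of the tree. The shape records which positions in $\{1,\dots,b\}^{\le h}$ exist and which role labels each edge. For every position, it also records
\begin{itemize}[itemsep=0pt]
\item which concept names of the input hold,
\item which features of the input are defined, and
\item which local atoms of \Omc without linked features hold.
\end{itemize}
There are finitely many shapes. To see whether a candidate shape occurs in some $b$-tree, we check for each position that the recorded atoms, and no others, can be made true by suitable values. This is a question of linear arithmetic. The windows of a given shape then form a space $\Q^k$. We call a set of windows \emph{closed} if, for each shape, it is a finite union of flats.

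Whether a node satisfies all GCIs and functionality declarations of \Omc depends only on its $m$-window. Let $Z_0$ be the set of $m$-windows for which it does. For an $m$-window $w$, let $\cut(w)$ be the $(m-1)$-window of its root, and $w/j$ the $(m-1)$-window of the child $j$ of its root. We remove the windows that cannot be continued:
\[
Z_{i+1}:=\{w\in Z_i\mid w/j\in\cut(Z_i)\text{ for every child $j$ of the root of }w\}.
\]
The procedure stops when $Z_{i+1}=Z_i$, and we call this set $Z$. It answers $\Omc\not\models C\sqsubseteq D$ iff there is a $b$-tree of depth at most $m$ whose root belongs to $C\sqcap\neg D$ and has its $m$-window in $Z$.

\begin{lemma}\label{lem:closed}
All sets $Z_i$ are closed and can be computed.
\end{lemma}

This is the only place where safety is used. The next two lemmas give termination and correctness.

\begin{lemma}\label{lem:dcc}
There is no infinite strictly descending chain of closed sets of $m$-windows.
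\end{lemma}

\begin{lemma}\label{lem:correct}
The set $Z$ consists exactly of the $m$-windows of the roots of those $b$-trees that are models of \Omc, and the answer of the procedure is correct.
\end{lemma}

\begin{example}
For the two GCIs of Example~\ref{ex:drug}, take $m=1$ and consider the pairs $(\ex{level},\ex{dose})$ at roots labeled with $\ex{Visit}$. In $Z_0$, they form the two lines $\ex{level}=8$ and $\ex{level}=10$. In $Z_1$, the points $(8,4)$, $(8,6)$, $(10,3)$ and $(10,5)$ remain. From $Z_2$ on, only $(8,4)$ and $(10,5)$ are left. Hence the ontology entails $\ex{Visit}\sqsubseteq[\ex{level}=2\,\ex{dose}]$ and $\ex{Visit}\sqsubseteq[\ex{dose}>3]$. Note that the number of flats can grow while their dimension drops.\qed
\end{example}

\subsection{Complexity and Proof Size}

Let $F_0(x):=x+1$, $F_{k+1}(x):=F_k^{x+1}(x)$ and $F_\omega(x):=F_{x+1}(x)$, where exponents denote iteration. The class \Ack consists of the problems that can be solved in time $F_\omega(p(n))$ for a primitive recursive function $p$. Hardness refers to primitive recursive reductions, and \Ack-hard problems are not primitive recursive~\cite{Schmitz16}.

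\begin{theorem}\label{thm:alc}
Deciding $\Omc\models C\sqsubseteq D$ for safe $\ALC(\Dlin)$ ontologies \Omc and $\ALC(\Dineq)$ concepts $C,D$ is \Ack-complete. The upper bound still holds if \Omc contains inequalities over features that are not linked. The lower bound holds for concept names $C,D$ and test-free ontologies with classical role paths whose only equations are of the forms $x=q$ and $x+q=y$.
\end{theorem}

The sequence $Z_0,Z_1,\dots,Z$ is a finite certificate for every entailment. For explaining entailments by proofs, which is the goal of~\cite{ABBKK23}, the lower bound has a consequence that does not depend on the calculus.

\begin{corollary}\label{cor:proofs}
Take any sound and complete proof system for subsumption w.r.t.\ safe $\ALC(\Dlin)$ ontologies whose proofs can be checked in primitive recursive time. Then no primitive recursive function of the input size bounds the size of its smallest proofs.
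\end{corollary}

\section{Undecidable Extensions}\label{sec:limits}

Theorem~\ref{thm:alc} restricts the polarity of linked constraints, allows only equations among them, and interprets them over the rationals. None of these conditions can simply be dropped.

\begin{theorem}\label{thm:undec}
Subsumption between concept names is undecidable w.r.t.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\EL(\Dlin)$ ontologies with classical role paths, one feature and one test;
\item test-free $\EL(\Dineq)$ ontologies whose only inequality is $z>0$;
\item test-free $\ALC(\Ddiff)$ ontologies;
\item test-free $\ALC(\Dlin)$ ontologies, if features range over $\mathbb{Z}$ instead of $\Q$.
\end{enumerate}
\end{theorem}

Part~(a) is a one-dimensional counterpart of the result for affine maps of the plane in~\cite{BR22}. In dimension one, \textsc{PSpace}-hardness with a single role was shown in~\cite{TZX26}; our reduction uses a fixed number of roles. Part~(b) uses a squaring trick known from probabilistic automata~\cite{BC03}.

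Finally, we determine how far \Dlin can be extended within linear arithmetic. A relation $R\subseteq\Q^k$ is \emph{semilinear} if it is defined by a Boolean combination of linear inequalities with rational coefficients.

\begin{theorem}\label{thm:maximal}
Let \Dmc be the extension of \Dlin by a semilinear relation $R$. Subsumption w.r.t.\ safe $\ALC(\Dmc)$ ontologies is decidable if $R$ is a finite union of flats. Otherwise it is undecidable, even for test-free ontologies.
\end{theorem}

\section{Conclusion}

Rational linear equations can be used along role paths, together with cyclic GCIs, as long as the ontology does not test the linked features. Under this condition, subsumption in \ALC is decidable, and subsumption between concept names in \EL takes randomized polynomial time, or deterministic polynomial time for classical role paths.

We have not implemented the procedures. The completion rules seem the natural place to start, since they add only \textbf{R4} to the reasoning already performed in~\cite{ABBKK23}, and since Gaussian elimination steps can be shown to a user as proof steps. On the theoretical side, we have not treated ABoxes, nominals or inverse roles. It would also be interesting to find an analogue of shielded ontologies for \ALC, which would admit some tests on linked features.

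\appendix

\section{Omitted Proofs in Sections~\ref{sec:prelim} and~\ref{sec:el}}

\subsection{Tree Models and Normalization}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Let $\Imc\models\Omc$ and $d_0\in C^\Imc$. We unravel \Imc. The new elements are the sequences $d_0r_1d_1\dots r_kd_k$ with $(d_{i-1},d_i)\in r_i^\Imc$, where the $r_i$ occur in the input. A sequence inherits concept names and values from its last element, and its $r$-successors are its extensions by some $rd$. These correspond bijectively to the $r$-successors of its last element. Hence functionality is preserved, and a sequence satisfies the same subconcepts of the input as its last element.

We now prune this tree. We keep the root. For each kept node $e$, we consider the subconcepts $\exists r[\Phi].D$ and $\exists u_1,\dots,u_k.P$ that are true at $e$, and the subconcepts $\forall u_1,\dots,u_k.P$ that are false at $e$. For each of them, we keep the nodes on the paths of one witness. Thus $e$ requests at most $n$ nodes, all of which are descendants at distance at most $n$. The children of a node can be requested only by this node and its $n-1$ closest ancestors, so at most $n^2$ of them are kept. Pruning retains the chosen witnesses and creates no new ones. By structural induction, every subconcept keeps its truth value at every kept node.
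\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
We proceed in three steps.

First, consider a non-local atom $\exists u_1,\dots,u_k.P$. It occurs on a right-hand side. We replace it by $[P(z_{1,0},\dots,z_{k,0})]\sqcap C_1\sqcap\dots\sqcap C_k$, where the features $z_{i,j}$ are fresh and, for $u_i=r_1\dots r_lx$,
\[
C_i:=\exists r_1[z_{i,0}=z_{i,1}'].\cdots\exists r_l[z_{i,l-1}=z_{i,l}'].[z_{i,l}=x].
\]
The new concept implies the old one, so models of the new ontology are models of the old one. Conversely, by Lemma~\ref{lem:tree} it suffices to extend tree models. For each node in the old concept, choose witnessing paths, and store the value found on the $i$th path in $z_{i,j}$ at the $j$th node of this path. No conflict arises, since a node has at most one ancestor at distance $j$.

Second, we introduce a concept name $\ex{Def}_x$ for each feature $x$. To each $[\alpha]$, we conjoin $\ex{Def}_x$ for all $x$ in $\alpha$. For $\exists r[\Phi].C$, we conjoin the names for the unprimed features of $\Phi$ to the restriction, and those for the primed features to $C$. Constraints $\top(x)$ are then dropped. A model of the old ontology becomes a total model of the new one if we interpret $\ex{Def}_x$ as the domain of $x$ and fill in the missing values arbitrarily. In the other direction, we make $x$ undefined outside $\ex{Def}_x$. A query $A\sqsubseteq[\beta]$ is translated in the same way and split into its conjuncts.

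Third, we delete GCIs with $\bot$ on the left and introduce names for subconcepts as in~\cite{BBL05}, using $C\sqsubseteq A_C$ for subconcepts of left-hand sides and $A_C\sqsubseteq C$ for subconcepts of right-hand sides.

No step creates a new test or a set $\Phi$ with more than one primed feature. Every linked feature of the result is fresh or was linked before, and fresh features are not tested.
\end{proof}

\subsection{Completion}

\begin{proof}[Proof of Lemma~\ref{lem:completion}]
Let \Omc be safe. In each constraint, either all features are linked or none is, and the sets $\Phi$ contain only linked features. By induction on the rule applications, each $V(A)$ is therefore a product $V^{\mathrm{l}}(A)\times V^{\mathrm{u}}(A)$ over the linked and the unlinked features. Consider an edge $A\xrightarrow{r,\Phi}A'$ and $v\in V(A)$ after completion. By \textbf{R4}, $\Suc(v)$ is non-empty, and it has the form $U\times V^{\mathrm{u}}(A')$. A constraint $\alpha$ pending at $A'$ has no linked features. So $\Suc(v)\subseteq\sol\alpha$ would imply $V(A')\subseteq\sol\alpha$, and \textbf{R1} would still be applicable. Hence \Omc is shielded.

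The rules preserve the following invariant: in every model, each instance of $A$ belongs to all names in $S(A)$ and has its value vector in $V(A)$. This proves the ``if'' directions of (i) and (ii).

For the converse, let \Omc be shielded and $V(A)\neq\emptyset$. Define \Imc as follows. Its elements are the pairs $(A_1,v)$ such that $v\in V(A_1)$ violates all constraints pending at $A_1$. Such a pair has the value vector $v$ and belongs exactly to the names in $S(A_1)$. It has $(A_2,w)$ as an $r$-successor iff there is an edge $A_1\xrightarrow{r,\Phi}A_2$ such that $(v,w)$ satisfies $\Phi$.

By \textbf{R1}, no constraint pending at $A$ holds on all of $V(A)$. By convexity, \Imc thus has an element $(A,v)$. If $V(A)\not\subseteq\sol\beta$, convexity allows us to choose $v\notin\sol\beta$ as well. It remains to show $\Imc\models\Omc$.

If $(A_1,v)$ satisfies the left-hand side of $B_1\sqcap\dots\sqcap B_k\sqcap[\alpha]\sqsubseteq E$, then $\alpha$ is not pending at $A_1$, and so $E\in S(A_1)$. If $[\alpha]$ is missing, this follows from \textbf{R1}. The GCIs $\exists r.B\sqsubseteq E$ and $B\sqsubseteq[\alpha]$ hold by \textbf{R2} and \textbf{R3}. Finally, let $B\sqsubseteq\exists r[\Phi].A_2\in\Omc$ and $(A_1,v)\in B^\Imc$. By \textbf{R4}, the set $\Suc(v)$ for this edge is a flat. Since \Omc is shielded, it is not contained in $\sol\alpha$ for any $\alpha$ pending at $A_2$. By convexity, some $w\in\Suc(v)$ violates all of these constraints, and $(A_2,w)$ is the required successor.
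\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:el-upper}]
Only polynomially many rule applications change anything. We store $V(A)$ as a system of at most $f+1$ equations. Intersections, projections and inclusion tests are computed by Gaussian elimination, with polynomially many field operations and comparisons with $0$.

The same is true for checking whether \Omc is shielded. For a fixed edge, the flats $\Suc(v)$ with $v\in V(A)$ are parallel. Their common direction space $U$ is defined by the homogeneous parts of the equations of $V(A')$ and of $\Phi$, with all unprimed features set to $0$. Hence some $\Suc(v)$ is contained in $\sol\alpha$ iff the linear part of $\alpha$ vanishes on $U$ and there are $v\in V(A)$ and $w\in V(A')\cap\sol\alpha$ that satisfy $\Phi$.

We represent each rational number by two gates, for its numerator and denominator, in one growing circuit. The input numbers are built from their binary digits. A field operation adds a constant number of gates, and a comparison with $0$ is an oracle call. This proves the first claim.

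Now let the width be at most $1$. For an edge $A\xrightarrow{r,\Phi}A'$, let $x'$ be the primed feature of $\Phi$, or an arbitrary one if there is none. Rule \textbf{R4} depends only on the projection of $V(A')$ to $x$, which is $\Q$, a singleton $\{c\}$, or empty. We now store $V(A)$ as a projection of the solution set of a system $\Sigma_A$ with auxiliary variables. Rule \textbf{R3} adds $\alpha$ to $\Sigma_A$. Rule \textbf{R4} adds a copy of $\Phi$ in which $x'$ is replaced by a new variable $y$, together with $y=c$ or $0=1$ in the second and third case.

These systems have polynomially many equations, and their coefficients are $0$, $1$ or come from \Omc. Only the right-hand sides $c$ are computed. A new $c$ is a value determined by $\Sigma_{A'}$. So it is a linear combination of the right-hand sides of $\Sigma_{A'}$, with multipliers that solve a linear system depending only on the coefficients. By Cramer's rule, the multipliers can be chosen of size polynomial in \Omc. Each rule application therefore increases a common denominator of all right-hand sides, and a bound on their absolute values, by a factor of at most $2^{p(|\Omc|)}$ for a fixed polynomial $p$. All numbers thus have polynomial size, and the linear algebra above runs in polynomial time~\cite{Schrijver86}.
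\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:el-complete}]
Membership follows from Lemmas~\ref{lem:normal} and~\ref{lem:completion} and Theorem~\ref{thm:el-upper}.

For hardness, consider circuits over $1,+,-,\times$ and an additional gate $\mathrm{zero}(t)$, which yields $1$ if $t=0$ and $0$ otherwise. Every problem in \PSLP reduces to deciding whether such a circuit has a non-zero output. Indeed, the run of an oracle machine on a given input can be simulated by a polynomial-size Boolean circuit with oracle gates. Negation and conjunction become $1-t$ and $t\cdot t'$. We may assume that an oracle query has gates $g_0=1,g_1,\dots,g_s$ with output $g_s$, and that it is presented by bits $e_{i,\circ,j,k}$ for $j,k<i$ which indicate that $g_i=g_j\circ g_k$. The oracle gate is then replaced by the computation of $g_i=\sum_{\circ,j,k}e_{i,\circ,j,k}\cdot(g_j\circ g_k)$ for $i=1,\dots,s$, followed by $\mathrm{zero}(g_s)$.

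Given such a circuit, we write $t_g$ for the value of gate $g$ and introduce one GCI for each gate:
\[
\begin{array}{ll}
g=1: & A_g\sqsubseteq[y=x],\\[2pt]
g=h\pm k: & A_g\sqsubseteq\exists r[x'=x,\,y'=z].A_h\sqcap\exists r[x'=x,\,y=z\pm y'].A_k,\\[2pt]
g=h\times k: & A_g\sqsubseteq\exists r[x'=x,\,y'=z].A_h\sqcap\exists r[x'=z,\,y'=y].A_k,\\[2pt]
g=\mathrm{zero}(h): & A_g\sqsubseteq\exists r[x'=y,\,y'=0].A_h\sqcap\exists r[y'=x-y].A_h.
\end{array}
\]
By induction, these GCIs entail $A_g\sqsubseteq[y=t_gx]$. This is immediate in the first three cases. In the last case, the first conjunct yields $t_hy=0$, and the second yields that $x-y$ is a multiple of $t_h$. So $y=0$ if $t_h\neq0$, and $y=x$ if $t_h=0$.

Conversely, take all pairs $(g,q)$ with $q\in\Q$ as elements, and let $r$ connect any two of them. The pair $(g,q)$ belongs to $A_g$ and has $x=q$, $y=t_gq$ and, for a binary gate with first argument $h$, $z=t_hq$. This is a model. For $g=h\pm k$, the witnesses are $(h,q)$ and $(k,q)$. For $g=h\times k$, they are $(h,q)$ and $(k,t_hq)$. For $g=\mathrm{zero}(h)$, we use $(h,q)$ twice if $t_h=0$, and $(h,0)$ and $(h,q/t_h)$ otherwise.

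Finally, we add $A\sqsubseteq A_o\sqcap[x=1]\sqcap[y=0]$, where $o$ is the output gate. Then $A$ is unsatisfiable, and thus subsumed by a fresh concept name, iff $t_o\neq0$.
\end{proof}

\subsection{Inequalities}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
A subsumption $A\sqsubseteq B$ holds iff a fresh name $A_0$ is unsatisfiable after adding $A_0\sqsubseteq A$ and $A_0\sqcap B\sqsubseteq\bot$. So it suffices to decide satisfiability of $A_0$, and by Lemma~\ref{lem:normal} we may assume that \Omc is normal. We may also assume that each $\Phi$ has the form $\{z=y'\}$. Otherwise, in $B\sqsubseteq\exists r[\Phi].E$, we substitute a fresh feature $z$ for the primed feature $y'$ (chosen arbitrarily if there is none), move the resulting constraints into GCIs $B\sqsubseteq[\alpha]$, and replace $\Phi$ by $\{z=y'\}$. Since there are no tests, \textbf{R1} and \textbf{R2} compute the sets $S(A)$ without any arithmetic. We consider only the names reachable from $A_0$ by edges.

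\emph{A fixpoint problem.} A \emph{state} is a pair $s=(A,x)$ of such a name and a feature. For a family $Y=(Y_s)$ of subsets of $\Q$, let $W_A(Y)$ be the set of all $v\in\Q^f$ such that
\begin{itemize}[itemsep=0pt]
\item $v\in\sol\alpha$ whenever $B\in S(A)$ and $B\sqsubseteq[\alpha]\in\Omc$, and
\item $v_z\in Y_{(A',y)}$ for every edge $A\xrightarrow{r,\{z=y'\}}A'$.
\end{itemize}
Put $G(Y)_{(A,x)}:=\{v_x\mid v\in W_A(Y)\}$. The operator $G$ is monotone w.r.t.\ componentwise inclusion. Let $Y^*$ be its greatest fixpoint. Then $A_0$ is satisfiable iff all members of $Y^*$ are non-empty. Indeed, in a model with an instance of $A_0$, the $x$-values of the instances of $A$ form non-empty sets $Y_{(A,x)}$ with $Y\subseteq G(Y)$. Conversely, the pairs $(A,v)$ with $v\in W_A(Y^*)$ form a model, with concept names and roles defined as in the proof of Lemma~\ref{lem:completion}. The required successors exist because $Y^*=G(Y^*)$.

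\emph{Bounded sides.} Define $\Gb$ like $G$, but over $\R$ and with all strict inequalities made non-strict. If $J$ is a family of non-empty closed intervals, then $\Gb(J)_s$ is a projection of a polyhedron, and hence a closed interval. Each state has an upper and a lower \emph{side}. Let $k$ be the total number of sides. If $\Gb(J)_s$ is non-empty, the recession cone of the polyhedron determines on which sides it is bounded. This cone is given by the homogeneous system, which depends only on the set of bounded sides of $J$. We thus obtain a monotone map $\gamma$ on sets of sides that can be computed by linear programming. Let $K:=\gamma^k(\emptyset)$ be its least fixpoint, and let $T:=\Gb^k(\R,\dots,\R)$. We observe:
\begin{itemize}
\item[$(*)$] If $Y\subseteq\Gb(Y)$ and all $Y_s$ are non-empty, then $Y\subseteq T$ and $T$ is bounded on all sides in $K$.
\end{itemize}
Indeed, $Y$ is contained in every $\Gb^i(\R,\dots,\R)$. So these families have non-empty members, and their bounded sides are $\gamma^i(\emptyset)$.

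\emph{A linear program.} Call a family $J$ of non-empty closed intervals \emph{feasible} if its bounded sides are exactly $K$ and $J\subseteq\Gb(J)$. Since $\gamma(K)=K$, the inclusion holds iff each $\Gb(J)_s$ is non-empty and contains the finite endpoints of $J_s$. Feasibility is therefore expressed by a linear system of polynomial size. Its unknowns are the endpoints, one witness vector for each state, and one witness vector for each side in $K$.

Suppose that $A_0$ is satisfiable. By $(*)$, $Y^*$ is bounded on the sides in $K$. Let $J$ have the suprema and infima of $Y^*$ as endpoints on these sides, and be unbounded on all others. Then $Y^*=G(Y^*)\subseteq\Gb(J)$. As the intervals $\Gb(J)_s$ are closed, they contain the endpoints of $J$. So $J$ is a feasible family that contains $Y^*$.

If there is no feasible family, we can thus report unsatisfiability. Otherwise, we maximize the sum of the upper endpoints minus the sum of the lower endpoints. By $(*)$, this objective is bounded, so we find a rational optimum $J^*$ in polynomial time~\cite{Schrijver86}. For any feasible $J$, the componentwise convex hull $H$ of $J$ and $J^*$ is feasible, because the intervals $\Gb(H)_s$ contain both $J_s$ and $J^*_s$. By optimality, $H=J^*$, and so $J\subseteq J^*$. The family $\Gb(J^*)$ is feasible by monotonicity. Hence $\Gb(J^*)=J^*$.

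\emph{Strict inequalities.} Let $Y^0_s:=J^*_s\cap\Q$ and $Y^{i+1}:=G(Y^i)$. Since $\Gb(J^*)=J^*$, this sequence is descending. If $A_0$ is satisfiable, then $Y^*\subseteq Y^0$ and hence $Y^*\subseteq Y^i$ for all $i$. So we report unsatisfiability as soon as some $Y^i_s$ is empty, and satisfiability if we reach a fixpoint without empty members.

Suppose that each $Y^i_s$ is non-empty and differs from $Y^0_s$ at most in its endpoints. Then the system defining $Y^{i+1}_s$ differs from the one defining $\Gb(J^*)_s$ only in the strictness of some inequalities. If it is solvable, its rational solutions are dense in the real solutions of the non-strict system. Thus $Y^{i+1}_s$ is either empty, or an interval of $\Q$ that is dense in $J^*_s$ and so again lacks at most the endpoints. Consequently, the iteration stops after at most $k+1$ rounds. Each round solves polynomially many systems of strict and non-strict linear inequalities of polynomial size.
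\end{proof}

\section{Omitted Proofs in Section~\ref{sec:alc}}

\subsection{Termination and Correctness}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Fix a shape. It determines whether the root obeys the functionality declarations. Expand the conjunction of all $\neg C'\sqcup D'$ with $C'\sqsubseteq D'\in\Omc$ at the root, replacing existential and universal quantification by finite disjunctions and conjunctions over positions. The result is a Boolean combination of instances of atoms, and each instance has the polarity of its atom.

The shape determines the truth values of concept names and whether a value is defined. Hence it determines all instances that involve an undefined value, have the predicate $\top$, or have no features. It also determines all local atoms without linked features. We replace all of these by their truth values. The remaining instances are linear equations over the linked values of the window. By safety, they occur only positively. The disjunctive normal form thus presents the windows in $Z_0$ of this shape as a finite union of flats.

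On the windows of a fixed shape, the maps $\cut$ and $w\mapsto w/j$ are coordinate projections into the windows of one shape. Images of flats under such maps are flats, and preimages and intersections of flats are flats or empty. All of them can be computed by Gaussian elimination. For each shape, $Z_{i+1}$ is the intersection of $Z_i$ with at most $b$ preimages of $\cut(Z_i)$. So it is closed and computable. By convexity, we can test $Z_i\subseteq Z_{i+1}$ by comparing flats one at a time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dcc}]
The \emph{components} of a closed set are the maximal flats contained in it, where flats of different shapes are disjoint. By convexity, they occur in every presentation of the set as a finite union of flats. Let $N$ bound the number of values in a window. The \emph{rank} of a closed set is $(c_N,\dots,c_0)\in\mathbb{N}^{N+1}$, where $c_d$ is the number of its components of dimension $d$.

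Let $X'\subsetneq X$ be closed, and let $d$ be the largest dimension in which their sets of components differ. By convexity, a $d$-dimensional component $U'$ of $X'$ lies in a component $U$ of $X$. If $U'\neq U$, then $U$ has dimension greater than $d$. It is then also a component of $X'$, which contradicts the maximality of $U'$. Hence the $d$-dimensional components of $X'$ form a proper subset of those of $X$. The rank of $X'$ is thus lexicographically smaller than that of $X$, and the lexicographic order is well-founded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
If a $b$-tree is a model of \Omc, then by induction on $i$ the $m$-windows of all its nodes are in $Z_i$.

Conversely, let $w_\varepsilon\in Z$. Whenever $w_e\in Z$ has been chosen and $j$ is a child of its root, choose $w_{ej}\in Z$ with $\cut(w_{ej})=w_e/j$. This is possible because $Z$ is a fixpoint. We define a $b$-tree \Imc on the words $e$ obtained in this way. Node $e$ takes its concept names, its linked values and the roles to its children from the root of $w_e$. Its unlinked features receive any values that agree with what the shape of $w_e$ records for the root.

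We claim that, for all $h\le m$ and all $e$, the $h$-window of $e$ in \Imc is the restriction of $w_e$ to depth $h$. This is clear for $h=0$. If it holds for some $h<m$, then the $h$-window of each child $ej$ is the restriction of $\cut(w_{ej})=w_e/j$ to depth $h$, and so it holds for $h+1$. Thus every node $e$ has the $m$-window $w_e\in Z_0$, and $\Imc\models\Omc$.

If $\Omc\not\models C\sqsubseteq D$, then Lemma~\ref{lem:tree} yields a model that is a $b$-tree with its root in $C\sqcap\neg D$. Its restriction to depth $m$ passes the final check. Conversely, let a $b$-tree of depth at most $m$ pass the final check. We apply the construction above to the window of its root, and take the unlinked values down to depth $m$ from this tree. The resulting model agrees with the tree down to depth $m$, so its root is in $C\sqcap\neg D$.

The final check is effective. For each flat of $Z$, we expand $C\sqcap\neg D$ over its shape and conjoin the equations of the flat and the truth values recorded for the unlinked atoms. This gives an existential sentence of linear arithmetic over $\Q$, whose variables are all the defined values.
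\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:alc}, upper bound]
Decidability follows from Lemmas~\ref{lem:closed}--\ref{lem:correct}. For the time bound, we need a simple case of the length bounds for controlled sequences~\cite{FFSS11}.

\emph{Claim.} Let $c\ge1$, and let $a_0,\dots,a_{\ell-1}\in\mathbb{N}^k$ be strictly descending in the lexicographic order, with all entries of $a_i$ smaller than $F_3^i(c)$. Then $F_3^\ell(c)\le F_{k+3}(c)$.

For $k=0$, we have $\ell\le1$. For $k>0$, split the sequence into maximal blocks with the same first entry. There are at most $c$ blocks. Consider a block of length $\ell'$ that starts at index $i$. After deleting the first entry, it satisfies the assumption with $k-1$ and $F_3^i(c)$ in place of $k$ and $c$. By induction, $F_3^{i+\ell'}(c)\le F_{k+2}(F_3^i(c))$. Chaining these inequalities gives $F_3^\ell(c)\le F_{k+2}^c(c)\le F_{k+3}(c)$, which proves the claim.

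The number of shapes and the bound $N$ from the proof of Lemma~\ref{lem:dcc} are elementary in $n$, and $Z_0$ is computed in elementary time. Let $|Z_i|$ be the size of the computed presentation of $Z_i$. One round of elimination takes time elementary in $n+|Z_i|$. As $F_3$ eventually dominates every elementary function, there is a number $c$, elementary in $n$, with $n+|Z_i|<F_3^i(c)$ for all $i$. The entries of the rank of $Z_i$ are at most $|Z_i|$. If $Z_0\supsetneq\dots\supsetneq Z_{\ell-1}=Z_\ell$, the claim therefore yields $F_3^\ell(c)\le F_{N+4}(c)$. This bounds $\ell$ and all $|Z_i|$. The total time, including the final check, is elementary in $F_{N+4}(c)$, and hence at most $F_\omega(p(n))$ for an elementary function $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alc}, lower bound]
A \emph{reset machine} has finitely many states, counters $x_1,\dots,x_k$ over $\mathbb{N}$, and transitions $t=(q,\mathit{op},q')$. The operation $\mathit{op}$ increments a counter, resets it to $0$, or decrements it, where a decrement is enabled only if the counter is positive. It is \Ack-hard to decide whether a given state $q_f$ is reachable from a given state $q_0$ with all counters $0$~\cite{Schnoebelen10,Schmitz16}.

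Let $\Phi_t$ consist of $x_i'=x_i+1$, $x_i'=0$ or $x_i'=x_i-1$ for the counter that $t$ changes, and of $x_j'=x_j$ for all other counters. The ontology contains $A\sqsubseteq A_{q_0}\sqcap[x_1=0]\sqcap\dots\sqcap[x_k=0]$ and $A_{q_f}\sqsubseteq\bot$, and for each $t=(q,\mathit{op},q')$ the GCI
\[
\begin{array}{ll}
A_q\sqsubseteq\exists r_t[\Phi_t].A_{q'} & \text{if $\mathit{op}$ is an increment or a reset,}\\[2pt]
A_q\sqsubseteq[x_i=0]\sqcup\exists r_t[\Phi_t].A_{q'} & \text{if $\mathit{op}$ decrements }x_i.
\end{array}
\]
It is test-free. Consider a model with an instance of $A$. By induction on the length of runs, for every reachable configuration with state $q$, the model has an instance of $A_q$ whose features hold the counter values. So $q_f$ is not reachable. Conversely, if $q_f$ is not reachable, then the reachable configurations form a model in which $r_t$ is the effect of $t$ and $A$ holds at the initial configuration. Thus $q_f$ is reachable iff $A$ is subsumed by a fresh concept name.

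To obtain classical role paths, let $X:=[\top(x_1)]\sqcap\dots\sqcap[\top(x_k)]$. We replace $\exists r_t[\Phi_t].A_{q'}$ by the conjunction of $X\sqcap\exists r_t.(A_{q'}\sqcap X)$ with one universal path restriction for each equation in $\Phi_t$, in which $x_j'$ becomes the path $r_tx_j$. The new concept implies the old one. In the model of reachable configurations the two are equivalent, since each $r_t$ is functional there.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:proofs}]
Otherwise, checking all strings up to the size bound would decide an \Ack-hard problem in primitive recursive time.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:limits}}

A \emph{two-counter machine} has an initial state $q_0$, a halting state $q_h$, and one instruction for every other state $q$. An \emph{increment} increases a counter and moves to a state $q'$. A \emph{branch} moves to $q'$ if a given counter is $0$, and otherwise decreases it and moves to $q''$. It is undecidable whether the machine halts when both counters start at $0$~\cite{Minsky67}.

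\begin{proof}[Proof of Theorem~\ref{thm:undec}]
(a) We encode the counter values $(n_1,n_2)$ by the \emph{code} $2^{n_1}3^{n_2}$, and identify the counters with the primes $p\in\{2,3\}$. For each of the affine maps $g(t)=t-1$, $g(t)=pt$ and $g(t)=(t-j)/p$ with $0\le j<p$, we take a role $r_g$ and the GCI $\top\sqsubseteq\exists x,r_gx.P_g$, where $P_g$ is the graph of $g$. We add
\[
A\sqsubseteq[x=1],\qquad[x=0]\sqsubseteq\ex{Nat},\qquad\exists r_{t-1}.\ex{Nat}\sqsubseteq\ex{Nat},\qquad\top\sqsubseteq H_{q_h}.
\]
For an increment of $p$ at $q$, we add $\exists r_{pt}.H_{q'}\sqsubseteq H_q$. For a branch on $p$ at $q$, we add
\[
\exists r_{t/p}.(\ex{Nat}\sqcap H_{q''})\sqsubseteq H_q\qquad\text{and}\qquad H_{q'}\sqcap\exists r_{(t-j)/p}.\ex{Nat}\sqsubseteq H_q\quad(0<j<p).
\]
In every model, each element with $x\in\mathbb{N}$ is in $\ex{Nat}$. By induction on the length of the computation, an element is in $H_q$ whenever its value is a code from which the machine halts when started in $q$. So $\Omc\models A\sqsubseteq H_{q_0}$ if the machine halts.

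For the converse, take the domain $\Q$, let $x$ be the identity and $r_g$ the graph of $g$, and interpret $A$ as $\{1\}$ and $\ex{Nat}$ as $\mathbb{N}$. Let $H_q$ contain all rationals except the codes from which the machine does not halt when started in $q$. Such a code $t$ satisfies no left-hand side of a GCI for $H_q$. For an increment, $pt\notin H_{q'}$. For a branch with $p\mid t$, we have $t/p\notin H_{q''}$ and $(t-j)/p\notin\mathbb{N}$ for $0<j<p$. For a branch with $p\nmid t$, we have $t/p\notin\mathbb{N}$ and $t\notin H_{q'}$. We thus have a model, and it violates $A\sqsubseteq H_{q_0}$ if the machine does not halt.

(b) We reduce Post's correspondence problem over the alphabet $\{1,2\}$. Different words over this alphabet denote different numbers in base $3$. Appending the $i$th pair of words changes the values $(x,y)$ of two words by affine maps $x'=a_ix+b_i$ and $y'=c_iy+d_i$. Then $x'^2$, $x'y'$ and $y'^2$ are affine functions of $x,y,x^2,xy,y^2$. Let $\Phi_i$ consist of these five linear equations, with features $p_1,p_2,p_3$ in place of $x^2,xy,y^2$. The ontology states that all five features are $0$ on $A$. It further contains $A\sqsubseteq\exists r[\Phi_i].B$ and $B\sqsubseteq\exists r[\Phi_i].B$ for all $i$, and
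\[
B\sqsubseteq[z=p_1-2p_2+p_3]\sqcap[z>0].
\]
In a model with an instance of $A$, every non-empty sequence of indices gives an instance of $B$ with $z=(x-y)^2$, where $x$ and $y$ are the values of the two words. So the correspondence problem has no solution. If it has no solution, the tree of all index sequences is a model with its root in $A$.

(c) and (d) use a common reduction. Let $e\colon\mathbb{N}\to\Q$ be an injective encoding of counter values such that $e(k+1)$ is a fixed invertible affine function of $e(k)$. Then there are sets of equations $\Phi_i^+$, $\Phi_i^-$ and $\Phi^=$ over $x_1,x_2$ that increment counter $i$, decrement it, and leave both counters unchanged. We use $A\sqsubseteq A_{q_0}\sqcap[x_1=e(0)]\sqcap[x_2=e(0)]$ and $A_{q_h}\sqsubseteq\bot$. For an increment of and a branch on counter $i$ at $q$, we use, respectively,
\[
A_q\sqsubseteq\exists r[\Phi_i^+].A_{q'},\qquad
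A_q\sqsubseteq\big([x_i=e(0)]\sqcap\exists r[\Phi^=].A_{q'}\big)\sqcup\big(\ex{Pos}_i\sqcap\exists r[\Phi_i^-].A_{q''}\big).
\]
Here $\ex{Pos}_i$ is a concept with only positive atoms and the following two properties. In every model, it is false where $x_i=e(0)$. Where $x_i=e(k)$ with $k\ge1$, it can be made true by interpreting fresh symbols and possibly adding new elements. Given such concepts, every model with an instance of $A$ contains the run of the machine, and an infinite run yields such a model. So $A$ is unsatisfiable iff the machine halts.

For (c), take $e(k):=k$ and $\ex{Pos}_i:=[x_i>0]$.

For (d), take $e(k):=k$ and $\ex{Pos}_i:=[y=x_i]\sqcap E$, with the additional GCI
\[
E\sqsubseteq[y=1]\sqcup\exists s[y'=y-1,\ z=4z'+1].E.
\]
For $y=k\ge1$, we attach an $s$-path of length $k-1$ with $z=0$ at its end. For $y=0$, there would be an infinite $s$-path with integers $z_0,z_1,\dots$ such that $3z_j+1=4(3z_{j+1}+1)$. Then every power of $4$ divides $3z_0+1$. So $3z_0+1=0$, which is impossible in $\mathbb{Z}$.
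\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maximal}]
If $R$ is a finite union of flats, then each instance of $R$ is equivalent to a positive Boolean combination of linear equations. The proofs of Lemmas~\ref{lem:closed}--\ref{lem:correct} then apply without change.

Otherwise, write $R$ as a finite union of non-empty cells, each defined by linear equations and strict linear inequalities. If for every cell the flat defined by its equations were contained in $R$, then $R$ would be the union of these flats. So there are a cell, a point $a$ in it, and a point $p\notin R$ that satisfies the equations of the cell. Since the inequalities of the cell are strict, there is a rational $\epsilon$ with $0<\epsilon<1$ such that $a+t(p-a)\in R$ for all $t$ with $0<t\le\epsilon$. We apply the reduction for parts (c) and (d) of Theorem~\ref{thm:undec} with $e(l):=\epsilon^l$ and
\[
\ex{Pos}_i:=[R(y_1,\dots,y_k)]\sqcap\bigsqcap_{j=1}^k\,[y_j=a_j+(p_j-a_j)x_i].
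\]
If $x_i=e(0)=1$, the equations force $(y_1,\dots,y_k)=p\notin R$. If $x_i=e(l)$ with $l\ge1$, they describe a point of $R$. Hence $\ex{Pos}_i$ has the two required properties.
\end{proof}

\end{document}
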